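\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\POASL}{\ensuremath{\mathcal{PO}\text{-}\mathcal{ASL}}}

\title{The Trade-off between Profit and Optimizer Calls in Truthful Multiunit Mechanisms for Synthesizing Social Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how often a truthful auction for social laws must call its optimizer. Wu, Huang and Wang compute profit-optimal payments with about one call per restricted action. We consider mechanisms that see the valuation only through such calls, with arbitrary prices and side constraints allowed, and assume smooth, positive, strictly regular cost densities. We first show that the linear count cannot be improved: if no prior is uniform, exact optimality needs $1+\sum_i n_i$ calls in the worst case, where $n_i$ actions of agent $i$ are restricted, and this many suffice. We then give a deterministic, exactly truthful mechanism for $k$ agents that earns a $1-\epsilon$ fraction of the optimal expected profit with $O(k^{3/2}\epsilon^{-1/4})$ calls, whatever the size of the system. For one agent and every non-uniform prior of this kind we determine the optimal rates. They are $\Theta(\epsilon^{-1/4})$ calls for deterministic mechanisms and $\Theta(\epsilon^{-1/5})$ for universally truthful ones, while two calls are known to suffice for truthfulness in expectation. The $\Omega(\epsilon^{-1/5})$ bound holds for any number of agents, provided one prior is non-uniform.
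\end{abstract}

\section{Introduction}
A social law coordinates a multi-agent system by forbidding some of the actions of its agents~\cite{ST95}. When each prohibition has a privately known cost, the designer has to buy it. Wu, Huang and Wang~\cite{WHW26} model this purchase as a Bayesian multi-unit procurement auction, in which laws are valued by weighted formulas of Alternating-time Temporal Logic (ATL). Their mechanism \POASL\ is truthful, individually rational and profit-optimal. Its allocation problem is FP$^{NP}$-complete, so the natural measure of its cost is the number of times that this problem is solved.

Almost all of this cost comes from the payments. In a single-unit auction, two optimizations determine a winner's payment. The reduction in~\cite{WHW26} instead solves one constrained optimization for every restricted action. We ask how far the reduction can be improved, under the following rules:
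\begin{itemize}
\item[1)] \emph{Exact incentives}: Truthfulness and individual rationality must hold without error. In particular, it is not enough to approximate the payments of \POASL.
\item[2)] \emph{Free allocation}: The mechanism may select any laws. It is judged only by its expected profit.
\item[3)] \emph{A general optimizer}: A call maximizes value minus any price function over any set of laws. Calls are the only access to the weights of the formulas.
\end{itemize}

Throughout, priors are smooth and regular in the sense of Section~\ref{sec-prelim}. We obtain three results:
\begin{itemize}
\item[1)] If no prior is uniform, the reduction of~\cite{WHW26} is optimal once its repeated calls are removed. The worst-case cost of an exactly optimal mechanism is $1+\sum_i n_i$ calls, where $n_i$ actions of agent $i$ are restricted. Universally truthful randomization does not lower it (Theorem~\ref{thm-exact}).
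\item[2)] Giving up an $\epsilon$ fraction of the profit removes all dependence on the numbers of states and actions. A deterministic mechanism for $k$ agents needs only $O(k^{3/2}\epsilon^{-1/4})$ calls (Theorem~\ref{thm-det}). The exponent $1/4$ is optimal for deterministic mechanisms with one agent and any non-uniform prior (Theorem~\ref{thm-lower}).
\item[3)] With one agent, a universally truthful mechanism needs only $O(\epsilon^{-1/5})$ calls (Theorem~\ref{thm-rand}). If some prior is non-uniform, no universally truthful mechanism does better, for any number of agents (Theorem~\ref{thm-lower}).
\end{itemize}
For a fixed number $k\geq2$ of agents, not all with uniform priors, we place the optimal exponent between $1/5$ and $1/4$ but do not determine it.

The exponents come from numerical integration. We show that a truthful mechanism with relative loss $\epsilon$ reveals, in a single payment, an integral of a convex function to accuracy $O(\sqrt\epsilon)$. With $T$ calls, the best accuracy has order $T^{-2}$ without randomness and $T^{-5/2}$ with it. The harder direction is to attain the second rate, because a Monte Carlo estimate of a payment is not truthful for fixed coins. We therefore change the allocation rule so that the estimates become its \emph{exact} payment integrals, simultaneously for all bids.

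The paper is organized as follows. We first discuss earlier work and fix the model. Next we present the two mechanisms, then the lower bounds, and finally some conclusions. An example and all proofs are in the appendix.

\section{Related Work}
Social laws go back to Shoham and Tennenholtz~\cite{ST95} and were formulated in ATL~\cite{AHK02} by van der Hoek et al.~\cite{HRW07}. \AA gotnes and Wooldridge~\cite{AW10} added weighted objectives and costs. Our model and benchmark are those of Wu et al.~\cite{WHW26}, who build on Myerson's optimal auction~\cite{Mye81}. They give a linear upper bound on the number of calls. They do not give a lower bound on it or consider approximate profit.

The extra cost of computing payments has been studied mainly in terms of communication~\cite{FS09,BBNS08}. The closest lower bounds are those of Dobzinski and Ron~\cite{DR21}, and the concurrent ones of Rubinstein et al.~\cite{RSTWZ21}, which show that this cost can be exponential. The former work covers single-parameter domains, where it too uses the information carried by Myerson's integral, and exact welfare maximization in a multi-unit auction. These results concern the exact implementation of a given rule or objective. Our Theorem~\ref{thm-exact} is in the same spirit. Our main lower bound differs in that it applies to every allocation rule with nearly optimal profit.

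If truthfulness is required only in expectation, payments are cheap. Archer et al.~\cite{APTT03} sample the payment integral at one random bid, which implements \POASL\ with $k+1$ calls. Babaioff et al.~\cite{BKS15} use a single call at perturbed bids, and Wilkens and Sivan~\cite{WS12} study the limits of that approach. These mechanisms are not truthful for fixed coins. Dobzinski and Dughmi~\cite{DD09} separated the two randomized notions for welfare approximation. Lower bounds for black-box reductions, such as the recent one of Banihashem et al.~\cite{BHL26}, concern the repair of a non-monotone algorithm. Our optimizer is exact, so monotonicity is free and the whole cost lies in the payments.

Rounding bids to $T$ levels is the classical way to simplify a screening mechanism. In smooth one-dimensional models it loses order $T^{-2}$ of the profit~\cite{Wil93,BYZ21}. We obtain $T^{-4}$ and $T^{-5}$ because a mechanism with few calls can still have a large menu. We use the known fact that affine virtual costs lead to weighted VCG payments. For one seller, these pay a constant share of the value up to an additive constant; see Bergemann et al.~\cite{BHM25}.

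The rates $T^{-2}$ and $T^{-5/2}$ for integrating convex functions are known, and the latter is due to Novak and Petras~\cite{NP94}. Lemma~\ref{lm-est} is a version of their adaptive Monte Carlo bound with a local error scale, proved by a subdivision in the style of Birman and Solomyak~\cite{BS67}. Our lower bound uses Bakhvalov's method of independent bumps~\cite{Bak59}. Evaluating a small part of one consistent mechanism is the idea of local computation mechanisms~\cite{HMV14}. What we add is the conversion, in both directions, between integration error and the profit of exactly truthful mechanisms.

\section{Preliminaries}\label{sec-prelim}

\subsection{Social law auctions}
\noindent\textbf{Social laws and values:} A concurrent game structure $S$ has agents $1,\dots,k$, finitely many states labeled by propositions, an initial state, a finite nonempty action set for each agent and state, and a transition function on joint actions. A social law $\eta$ deletes a proper subset of each action set. Let $R_i(\eta)$ count the deleted actions of agent $i$, and put $R=(R_1,\dots,R_k)$. A \emph{feature set} is a list of ATL formulas with nonnegative weights. The value $v(\eta)$ is the total weight of the formulas that hold at the initial state after the deletions. The only modality that we need is $\langle\!\langle\rangle\!\rangle\Box\varphi$, which says that $\varphi$ holds at every reachable state.

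\vspace*{1mm}
\noindent\textbf{Priors:} Agent $i$ incurs cost $x_iR_i(\eta)$. The private unit costs $x_i\in[0,\omega_i]$ are independent, with public densities $f_i$ and distribution functions $F_i$. The virtual cost is $\lambda_i(x_i)=x_i+F_i(x_i)/f_i(x_i)$. We always assume that the priors are \emph{smooth and regular}: on $[0,\omega_i]$, the density $f_i$ is positive and $C^2$, and $\lambda_i'>0$. Every positive nonincreasing $C^2$ density qualifies.

Put $Y_i=\lambda_i(\omega_i)$ and let $\psi_i:[0,Y_i]\to[0,\omega_i]$ be the inverse of $\lambda_i$. The random variable $\lambda_i(x_i)$ has a continuous positive density $g_i$ on $[0,Y_i]$. Since $\lambda_i'=2-F_if_i'/f_i^2$ and $\lambda_i'(0)=2$, the function $\psi_i$ is affine if and only if the prior is uniform.

\vspace*{1mm}
\noindent\textbf{Mechanisms:} On bids $x$, a deterministic mechanism selects a law $\eta(x)$ and pays $P_i(x)$ to agent $i$. Write $R_i(x)=R_i(\eta(x))$ and $U_i(x)=P_i(x)-x_iR_i(x)$. The mechanism is \emph{truthful} if reporting the true cost is a dominant strategy, and \emph{individually rational} (IR) if $U_i\geq0$ for all $i$. A randomized mechanism is \emph{universally truthful} if it is truthful and IR for every outcome of its coins. All mechanisms are measurable.

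\begin{thm}[\cite{Mye81,AT01}]\label{thm-mye}
A deterministic mechanism is truthful iff, for all $i$ and $x_{-i}$, the function $R_i(\cdot,x_{-i})$ is nonincreasing and
\[U_i(x)=U_i(\omega_i,x_{-i})+\int_{x_i}^{\omega_i}R_i(t,x_{-i})\,dt.\]
Its expected profit $\E[v(\eta(x))-\sum_iP_i(x)]$ then equals
$\E[v(\eta(x))-\lambda(x)\cdot R(x)]-\sum_i\E\, U_i(\omega_i,x_{-i})$.
\end{thm}

\noindent\textbf{Profit and loss:} For $y\in\mathbb R^k$ let
\[\Phi(y)=\max_\eta\big(v(\eta)-y\cdot R(\eta)\big).\]
The mechanism \POASL\ selects a maximizer at $y=\lambda(x)$ and sets $U_i(\omega_i,x_{-i})=0$. (Its payment integral is written up to $+\infty$ in~\cite{WHW26}; we take the allocation to be zero outside the support.) It earns $\OPT=\E\,\Phi(\lambda(x))$. The \emph{loss} of a mechanism is $\OPT$ minus its expected profit. For a deterministic truthful mechanism,
\begin{equation}\label{eq-loss}
\loss=\E\big[\Phi(\lambda(x))-v(\eta(x))+\lambda(x)\cdot R(x)\big]+\sum_i\E\,U_i(\omega_i,x_{-i}).
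\end{equation}

\subsection{Counting optimizer calls}
\noindent\textbf{Calls:} Fix an order on the laws. A \emph{call} specifies a price $p(\eta)\in\mathbb R\cup\{+\infty\}$ for every law, not all infinite. It returns the first maximizer $\eta$ of $v(\eta)-p(\eta)$, together with $v(\eta)$. Calls include the subroutine Allocation of~\cite{WHW26}, where $p=y\cdot R$, and its subroutine Allocation-Fix, which also prescribes one $R_i$. They also include the evaluation of a given law.\footnote{We assume an exact optimizer and do not rely on the integer program of~\cite{WHW26}. Its constraints for ``until'' impose a fixed-point equation without selecting the least solution. On a single looping state where $p$ is false, they allow ``eventually $p$'' to be set to true. An implementation has to enforce the correct fixed points.}

A mechanism knows the structure, the formulas and the priors, and learns about the weights only through calls. It must meet its incentive requirements for all weights. Calls may be adaptive, and all other computation, including real arithmetic, is free. Our lower bounds allow arbitrary calls, while our two new mechanisms use only Allocation.

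\vspace*{1mm}
\noindent\textbf{Turning points:} We record the turning points of an allocation curve in virtual cost, with multiplicity. Here $a_+=\max\{a,0\}$.

\begin{lm}\label{lm-hinge}
Fix $i$ and $y_{-i}$. There are $v_0\geq0$ and finitely many $d_j>0$ such that
\[\Phi(t,y_{-i})=v_0+\sum_j(d_j-t)_+\qquad(t\geq0).\]
For any choice of maximizers, $R_i$ is nonincreasing in $t$. If $t>0$ differs from all $d_j$, then every maximizer has $R_i=|\{j:d_j>t\}|=-\partial\Phi/\partial t$.
\end{lm}

\section{Mechanism Design}

\subsection{A deterministic mechanism for any number of agents}
If a virtual cost is affine on an interval of bids, the payment integral over that interval follows from two values of $\Phi$, however many turning points it contains. We therefore replace $\lambda_i$ by a piecewise affine function. The next lemma shows that the loss is of second order in the error. Put
\[\kappa=\max_i\frac{\max g_i}{\min g_i},\qquad L=\max_i\big(\omega_i\max|\lambda_i''|\big).\]

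\begin{lm}\label{lm-second}
Suppose that $|\mu_i-\lambda_i|\leq\delta\lambda_i$ on $[0,\omega_i]$ for all $i$, where $4k\delta\leq1$. If $\eta(x)$ maximizes $v(\eta)-\sum_i\mu_i(x_i)R_i(\eta)$, then the first term of \eqref{eq-loss} is at most $48\kappa k^2\delta^2\,\OPT$.
\end{lm}

Fix an integer $m\geq1$. Let $\mu_i$ be the piecewise affine interpolant of $\lambda_i$ at the knots $\omega_i(l/m)^2$, $0\leq l\leq m$. The knots are denser near zero so that the \emph{relative} error is $O(m^{-2})$.

\begin{algorithm}[h]
\caption{Interpolation Mechanism}\label{alg-det}
\begin{algorithmic}
\STATE \textbf{Input:} bid profile $x$ and parameter $m$
\STATE 1. Call Allocation at $y=(\mu_1(x_1),\dots,\mu_k(x_k))$ and select the returned law $\eta$.
\STATE 2. For each agent $i$, let $s_0=x_i$ and let $s_1<\dots<s_e$ be its knots above $x_i$. Pay
\[P_i=x_iR_i(\eta)+\sum_{l=1}^{e}\frac{s_l-s_{l-1}}{\mu_i(s_l)-\mu_i(s_{l-1})}\Big(\Phi(\mu_i(s_{l-1}),y_{-i})-\Phi(\mu_i(s_l),y_{-i})\Big).\]
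\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm-det}
Let $0<\epsilon<1$ and $m=\max\{1,\lceil(192\kappa k^2L^2/\epsilon)^{1/4}\rceil\}$. For every structure and feature set, Algorithm~\ref{alg-det} is truthful and IR, makes at most $1+km$ calls, and earns at least $(1-\epsilon)\OPT$.
\end{thm}

This is $O(k^{3/2}\epsilon^{-1/4})$ calls, with a constant depending only on $\kappa$ and $L$. If all priors are uniform, then $L=0$ and we recover exact optimality with $k+1$ calls.

\subsection{A universally truthful mechanism for one agent}
Now let $k=1$ and drop the agent index. Rescale money so that $Y=1$, and put $M=\max|\psi''|$. Let $\eta_y$ be the law returned by Allocation at $y\in[0,1]$, and let $N(y)=R(\eta_y)$. Thus $N=-\Phi'$ almost everywhere.

Any increasing, piecewise $C^1$ bijection $\Psi:[0,1]\to[0,\omega]$ that does not depend on the bid defines a truthful and IR mechanism by Theorem~\ref{thm-mye}:
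\begin{equation}\label{eq-psi}
y=\Psi^{-1}(x),\qquad \eta(x)=\eta_y,\qquad P(x)=xN(y)+\int_y^1N\Psi'.
\end{equation}
The choice $\Psi=\psi$ gives \POASL. We will construct a random $\Psi$, depending on $v$, that is close to $\psi$ and makes \eqref{eq-psi} cheap to evaluate exactly.

\vspace*{1mm}
\noindent\textbf{Dyadic decomposition:} A dyadic interval of depth $l$ has the form $[j2^{-l},(j+1)2^{-l}]\subseteq[0,1]$. For such an interval $I=[s,t]$, let $I_0$ and $I_1$ be its left and right halves. Let $h_I$ be $1$ on $I_0$, $-1$ on $I_1$ and $0$ elsewhere. Writing $\avg_I$ for the mean over $I$, define
\[A_I=\int Nh_I=\Phi(s)-2\Phi\big(\tfrac{s+t}2\big)+\Phi(t),\qquad
\beta_I(\Psi)=\frac1{|I|}\int\Psi'h_I,\qquad
G_I(\Psi)=\int_IN\,(\Psi'-\avg_I\Psi').\]
The means of $\Psi'$ on the two halves are $\avg_I\Psi'\pm\beta_I(\Psi)$. Hence
\begin{align}
G_I(\Psi)&=\beta_I(\Psi)A_I+G_{I_0}(\Psi)+G_{I_1}(\Psi),\label{eq-rec}\\
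\int_IN\Psi'&=\big(\Phi(s)-\Phi(t)\big)\frac{\Psi(t)-\Psi(s)}{t-s}+G_I(\Psi).\label{eq-int}
\end{align}
We abbreviate $\beta_I=\beta_I(\psi)$ and $G_I=G_I(\psi)$.

\vspace*{1mm}
\noindent\textbf{Estimation:} The coins of the mechanism are independent uniform points $t_J\in J$, one for each dyadic interval, drawn when first needed. Let $\|\cdot\|_2$ denote the root mean square over the coins.

\begin{lm}\label{lm-est}
Every dyadic $I$ satisfies $A_I\geq0$, $A_{I_0}+A_{I_1}\leq A_I$ and $|G_I|\leq M|I|A_I$. For every $r\geq1$, one can compute with $O(r)$ calls an estimate $\hat G_I$ such that
\[|\hat G_I-G_I|\leq20M|I|A_I\,r^{-2}\ \text{ always},\qquad \|\hat G_I-G_I\|_2\leq4M|I|A_I\,r^{-5/2}.\]
\end{lm}

It is essential that the errors are proportional to $A_I$, since the next step divides by $A_I$.

\vspace*{1mm}
\noindent\textbf{Calibration:} Fix an integer $m\geq2$ and put $D=\lceil5\log_2m\rceil$. At depth $l<D$, let $\hat G_I$ be the estimate of Lemma~\ref{lm-est} with $r=r_l=m2^{-l/5}\geq1$. At depth $D$, let $\hat G_I=0$. We choose the coefficients of $\Psi$ so that the estimates obey \eqref{eq-rec}. At depths below $D$, put
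\begin{equation}\label{eq-cal}
\hat\beta_I=\begin{cases}(\hat G_I-\hat G_{I_0}-\hat G_{I_1})/A_I&\text{if }A_I>0,\\ \beta_I&\text{if }A_I=0.\end{cases}
\end{equation}
Define $\Psi$ by $\Psi(0)=0$ and $\Psi'=\omega+\sum_{\mathrm{depth}(I)<D}\hat\beta_Ih_I$.

\begin{lm}[Calibration Lemma]\label{lm-cal}
Suppose that $m^2>141M/\min\psi'$. Then:
\begin{itemize}
\item[1)] For all coins, $G_I(\Psi)=\hat G_I$ for every $I$ of depth at most $D$.
\item[2)] For all coins, $\Psi$ is an increasing bijection from $[0,1]$ to $[0,\omega]$.
\item[3)] $\|\Psi(d)-\psi(d)\|_2\leq29Md\,m^{-5/2}$ for every $d\in[0,1]$.
\end{itemize}
\end{lm}

The function $\Psi$ is defined on $2^D\geq m^5$ pieces, but each bid needs only one branch of the dyadic tree.

\begin{algorithm}[h]
\caption{Calibrated Mechanism}\label{alg-rand}
\begin{algorithmic}
\STATE \textbf{Input:} bid $x$ and parameter $m$
\STATE $I\leftarrow[0,1]$; $\Psi(0)\leftarrow0$; $\Psi(1)\leftarrow\omega$; $W\leftarrow0$;
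\FOR{$l=0,\dots,D-1$}
\STATE Compute $A_I$, $\hat G_I$, $\hat G_{I_0}$, $\hat G_{I_1}$ and $\hat\beta_I$;
\STATE For $I=[s,t]$ with midpoint $u$, set $\Psi(u)\leftarrow(\Psi(s)+\Psi(t)+\hat\beta_I|I|)/2$;
\IF{$x\leq\Psi(u)$}
\STATE Add $\int_{I_1}N\Psi'$ to $W$, using \eqref{eq-int} with $G_{I_1}(\Psi)=\hat G_{I_1}$; $I\leftarrow I_0$;
\ELSE
\STATE $I\leftarrow I_1$;
\ENDIF
\ENDFOR
\STATE For $I=[s,t]$, set $\sigma\leftarrow(\Psi(t)-\Psi(s))/(t-s)$ and $y\leftarrow s+(x-\Psi(s))/\sigma$;
\RETURN the law $\eta_y$ and the payment $xN(y)+\sigma(\Phi(y)-\Phi(t))+W$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm-rand}
Let $k=1$ and let $m$ be as in Lemma~\ref{lm-cal}. For every structure and feature set, Algorithm~\ref{alg-rand} is universally truthful, always makes $O(m)$ calls, and earns at least $(1-Cm^{-5})\OPT$ in expectation. The constant $C$ depends only on the prior.
\end{thm}

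\section{Computational Lower Bounds}

\subsection{Reducing integration to payment}
All our lower bounds use the following property of optimizers.

\begin{lm}\label{lm-lowering}
Suppose that $v'\leq v$, with equality on the law that a call returns under $v$. Then the call has the same answer under $v'$. Consequently, if equality holds on all laws returned during a run under $v$, the run with the same bids and coins under $v'$ is identical.
\end{lm}

\noindent\textbf{Checkpoint structures:} The structure $S(n_1,\dots,n_k)$ is a path through checkpoints $(i,j)$, $1\leq j\leq n_i$, followed by an absorbing state. It starts at the first checkpoint. At $(i,j)$, agent $i$ has two actions. The action \emph{pass} leads directly to the next state of the path. The action \emph{detour} leads there through an extra state, the only one labeled $o_{i,j}$. All other action sets are singletons.

The \emph{level} $\ell_i(\eta)$ is the largest $j\geq0$ such that $\eta$ forbids the detours at $(i,1),\dots,(i,j)$. We have $\ell_i(\eta)\leq R_i(\eta)\leq n_i$, and every level vector $\ell$ is attained by a law with $R(\eta)=\ell$. All checkpoints stay reachable under every law, so
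\[\varphi_{i,j}=\langle\!\langle\rangle\!\rangle\Box\neg(o_{i,1}\vee\dots\vee o_{i,j})\]
holds exactly when $\ell_i(\eta)\geq j$.

\vspace*{1mm}
\noindent\textbf{A payment is an estimate:} Take one agent, the structure $S(n)$, and features $(\varphi_{1,j},d_j)$ with $Y>d_1\geq\dots\geq d_n>0$. At low bids, \POASL\ pays $\Theta=\sum_j\psi(d_j)$. The next lemma shows that any truthful mechanism with small loss estimates $\Theta$ in one run, at \emph{every} low bid.

\begin{lm}\label{lm-payment}
There is $c_0>0$, depending only on the prior, with the following property. For any deterministic truthful IR mechanism on this instance and any bid $x\leq\psi(d_n)$, the number $\hat\Theta=\min\{U(x)+nx,\ n\omega\}$ satisfies
\[\loss\geq c_0\,(\hat\Theta-\Theta)^2/n.\]
\end{lm}

\subsection{The cost of approximate optimality}
We now hide independent perturbations in the weights. Each changes $\Theta$ but affects the value of only one level.

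\begin{thm}\label{thm-lower}
Suppose that $f_1$ is not uniform. There is $c>0$, depending only on $f_1$, such that for all $k\geq1$ and $T\geq1$ there are a $k$-agent structure with $O(T)$ states and a list of formulas with the following property. Consider a mechanism that, for all weights, makes at most $T$ calls in expectation over the bids and its coins.
\begin{itemize}
\item[1)] If $k=1$ and the mechanism is deterministic, truthful and IR, then $\loss\geq cT^{-4}\,\OPT>0$ for some weights.
\item[2)] If the mechanism is universally truthful, then $\loss\geq cT^{-5}\,\OPT>0$ for some weights.
\end{itemize}
\end{thm}

Theorems~\ref{thm-det}, \ref{thm-rand} and~\ref{thm-lower} together give the following.

\begin{cor}
Fix the priors, at least one of them non-uniform. Consider the number of calls needed to guarantee $(1-\epsilon)\OPT$ on all structures and feature sets, as $\epsilon\to0$. For one agent it is $\Theta(\epsilon^{-1/4})$ for deterministic truthful IR mechanisms and $\Theta(\epsilon^{-1/5})$ for universally truthful mechanisms. For fixed $k\geq2$, both numbers are $\Omega(\epsilon^{-1/5})$ and $O(\epsilon^{-1/4})$.
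\end{cor}

\subsection{The cost of exact optimality}
\begin{thm}\label{thm-exact}~
\begin{itemize}
\item[1)] At bids where \POASL\ restricts $n_i$ actions of each agent $i$, its outcome can be computed with $1+\sum_in_i$ calls.
\item[2)] Suppose that no prior is uniform, and let $n_1,\dots,n_k\geq1$. There are a feature set on $S(n_1,\dots,n_k)$ and a nonempty open box of bids, on which \POASL\ restricts $n_i$ actions of each agent $i$, with the following property. Every universally truthful mechanism that has zero loss for all weights makes at least $1+\sum_in_i$ calls on this instance, for almost all bids in the box and almost all coins.
\end{itemize}
\end{thm}

Part 1) is the reduction of~\cite{WHW26} without its repeated calls. Our lower bounds limit such reductions to an optimizer on the given instance. They are not bounds on the running time of algorithms that read the weights directly, for which the checkpoint instances are easy.

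\section{Conclusion}
We have measured how far the reduction from payment to allocation in social law auctions can be improved, for smooth regular priors. If no prior is uniform and profit must be optimal, one call per restricted action is necessary. If an $\epsilon$ fraction of the profit may be lost, the number of calls need not depend on the size of the system. For one agent with a non-uniform prior, the optimal exponent of $1/\epsilon$ is $1/4$ without randomness and $1/5$ under universal truthfulness.

The exponent for a fixed number $k\geq2$ of agents remains open. Calibration does not extend directly, because the correction for one agent depends on the other bids and so changes the other agents' payment integrals.

\begin{thebibliography}{99}
\bibitem{AW10} T. \AA gotnes and M. Wooldridge. Optimal social laws. In \emph{AAMAS}, 2010.
\bibitem{AHK02} R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. \emph{Journal of the ACM}, 49(5), 2002.
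\bibitem{APTT03} A. Archer, C. Papadimitriou, K. Talwar, and \'E. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. In \emph{SODA}, 2003.
\bibitem{AT01} A. Archer and \'E. Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
\bibitem{BBNS08} M. Babaioff, L. Blumrosen, M. Naor, and M. Schapira. Informational overhead of incentive compatibility. In \emph{EC}, 2008.
\bibitem{BKS15} M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 62(2), 2015.
\bibitem{Bak59} N. S. Bakhvalov. Approximate computation of multiple integrals (in Russian). \emph{Vestnik Moskov. Univ. Ser. Mat. Meh. Astr. Fiz. Him.}, no.~4, 1959.
\bibitem{BHL26} K. Banihashem, M. T. Hajiaghayi, and B. Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.
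\bibitem{BHM25} D. Bergemann, T. Heumann, and S. Morris. Procurement without priors: a simple mechanism and its notable performance. arXiv:2512.09129, 2025.
\bibitem{BYZ21} D. Bergemann, E. Yeh, and J. Zhang. Nonlinear pricing with finite information. \emph{Games and Economic Behavior}, 130, 2021.
\bibitem{BS67} M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2(3), 1967.
\bibitem{DD09} S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.
\bibitem{DR21} S. Dobzinski and S. Ron. The communication complexity of payment computation. In \emph{STOC}, 2021. arXiv:2012.14623.
\bibitem{FS09} R. Fadel and I. Segal. The communication cost of selfishness. \emph{Journal of Economic Theory}, 144(5), 2009.
\bibitem{HMV14} A. Hassidim, Y. Mansour, and S. Vardi. Local computation mechanism design. In \emph{EC}, 2014.
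\bibitem{HRW07} W. van der Hoek, M. Roberts, and M. Wooldridge. Social laws in alternating time: effectiveness, feasibility, and synthesis. \emph{Synthese}, 156(1), 2007.
\bibitem{Mye81} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{NP94} E. Novak and K. Petras. Optimal stochastic quadrature formulas for convex functions. \emph{BIT}, 34, 1994.
\bibitem{RSTWZ21} A. Rubinstein, R. R. Saxena, C. Thomas, S. M. Weinberg, and J. Zhao. Exponential communication separations between notions of selfishness. In \emph{STOC}, 2021.
\bibitem{ST95} Y. Shoham and M. Tennenholtz. On social laws for artificial agent societies: off-line design. \emph{Artificial Intelligence}, 73, 1995.
\bibitem{WS12} C. A. Wilkens and B. Sivan. Single-call mechanisms. In \emph{EC}, 2012. arXiv:1011.6134.
\bibitem{Wil93} R. Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.
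\bibitem{WHW26} J. Wu, J. Huang, and C. Wang. A truthful multiunit profit-optimal mechanism for synthesizing social laws. In \emph{IJCAI}, 2026. Full version: arXiv:2605.16853.
\end{thebibliography}

\appendix
\section{An Example for the Problem Setting}
\begin{ex}
Take one agent and the structure $S(2)$. Give the formulas $\varphi_{1,1},\varphi_{1,2}$ either the weights $(1,1)$ or the weights $(3/2,1/2)$. In both cases laws of level $0$ are worth $0$, laws of level $2$ are worth $2$, and \POASL\ forbids both detours at low bids.

Under the uniform prior on $[0,1]$ we have $\psi(y)=y/2$, so the payment is $1$ in both cases. Under the density proportional to $e^{-x}$ on $[0,1]$ we have $\lambda(x)=x+e^x-1$. Then $\psi$ is strictly concave, and the payments satisfy $2\psi(1)>\psi(3/2)+\psi(1/2)$. The payment now depends on the value of level $1$, although no law of that level is selected at these bids.
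\end{ex}

\section{Omitted Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-hinge}}]
As a function of $t$, $\Phi$ is the maximum of finitely many affine functions with nonpositive integer slopes. The empty law contributes a nonnegative constant. So $\Phi$ is convex, piecewise affine, and eventually equal to a constant $v_0\geq0$. Listing each positive breakpoint as often as its jump in slope gives the formula. If $\eta$ is a maximizer at $t$, then $-R_i(\eta)$ is a subgradient at $t$. This gives the remaining claims.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-second}}]
Fix $x$, and put $y=\lambda(x)$, $z=\mu(x)-y$ and $\eta=\eta(x)$. We have
\[\Phi(y+z)=v(\eta)-(y+z)\cdot R(\eta),\qquad \Phi(y+2z)\geq\Phi(y+z)-z\cdot R(\eta).\]
Therefore the integrand in \eqref{eq-loss} is
\begin{equation}\label{eq-second}
\Phi(y)-\Phi(y+z)-z\cdot R(\eta)\leq\Phi(y)-2\Phi(y+z)+\Phi(y+2z).
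\end{equation}
Let $\eta^*$ be a maximizer at $y$. The function $H(w)=\Phi(y+w)-\Phi(y)+w\cdot R(\eta^*)$ is convex and nonnegative. The right side of \eqref{eq-second} equals $H(2z)-2H(z)\leq H(2z)$. Put $\rho=2k\delta\leq1/2$, and let $e_i$ be the unit vectors. Since $|2kz_i|\leq\rho y_i$,
\begin{equation}\label{eq-coord}
H(2z)\leq\frac1k\sum_iH(2kz_ie_i)\leq\frac1k\sum_i\big(H(\rho y_ie_i)+H(-\rho y_ie_i)\big).
\end{equation}
The $i$th summand is $\Phi(y+\rho y_ie_i)+\Phi(y-\rho y_ie_i)-2\Phi(y)$. Condition on $y_{-i}$ and apply Lemma~\ref{lm-hinge}. The summand becomes $\sum_j(\rho y_i-|d_j-y_i|)_+$.

Consider one term, with $d=d_j$. It vanishes unless $d/(1+\rho)<y_i<d/(1-\rho)$. This interval has length at most $8\rho d/3$, and on it the term is at most $2\rho d$. So the expectation of the term is at most $\frac{16}3\rho^2d^2\max g_i$, and it is zero unless $2d/3\leq Y_i$. In the latter case,
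\[\E(d-y_i)_+\geq\min g_i\int_0^{2d/3}(d-t)\,dt=\tfrac49d^2\min g_i.\]
In all cases the expectation of the term is thus at most $12\kappa\rho^2\,\E(d-y_i)_+$. Sum over $j$, use $v_0\geq0$, and average over $y_{-i}$. Each summand of \eqref{eq-coord} has expectation at most $12\kappa\rho^2\OPT=48\kappa k^2\delta^2\OPT$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-det}}]
Each $\mu_i$ is strictly increasing, so the allocation is monotone by Lemma~\ref{lm-hinge}. By the same lemma and an affine change of variable, the $l$th summand of the payment is $\int_{s_{l-1}}^{s_l}R_i(t,x_{-i})\,dt$. Theorem~\ref{thm-mye} gives truthfulness and IR, with $U_i(\omega_i,x_{-i})=0$. The first call gives $\Phi(y)$, and each agent needs at most $m$ further calls.

Let $M_i=\max|\lambda_i''|$. On the first piece, the interpolation error at $t$ is at most $\frac12M_i\,t\,\omega_i/m^2$. For $l\geq1$, the piece starting at $\omega_i(l/m)^2$ has length at most $3l\omega_i/m^2$. The error at a point $t$ of this piece is therefore at most
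\[\tfrac18M_i\,(3l\omega_i/m^2)^2\leq\tfrac98M_i\omega_i\,t/m^2.\]
As $t\leq\lambda_i(t)$, we get $|\mu_i-\lambda_i|\leq\delta\lambda_i$ with $\delta=2L/m^2$. The choice of $m$ gives $48\kappa k^2\delta^2\leq\epsilon<1$, which also implies $4k\delta\leq1$. Lemma~\ref{lm-second} and \eqref{eq-loss} complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-est}}]
\emph{Step 1: the coefficients $A_I$.} Substituting Lemma~\ref{lm-hinge} in the definition gives
\[A_I=\sum_j\dist(d_j,\mathbb R\setminus I)\geq0.\]
Consider the $2^l$ dyadic intervals $J\subseteq I$ of length $2^{-l}|I|$. Let $p(J)\geq1$ be the position of $J$, counted from the nearer end of $I$. For $d\in J$,
\[\dist(d,\mathbb R\setminus I)\geq(p(J)-1)|J|+\dist(d,\mathbb R\setminus J)\geq p(J)\dist(d,\mathbb R\setminus J).\]
Each $d_j$ is interior to at most one such $J$, so
\begin{equation}\label{eq-pack}
\sum_{J\subseteq I,\ |J|=2^{-l}|I|}p(J)A_J\leq A_I.
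\end{equation}
The case $l=1$ is $A_{I_0}+A_{I_1}\leq A_I$.

\emph{Step 2: the remainder $G_I$.} Let $E_I$ be the chord of $\Phi$ over $I$ minus $\Phi$. On $I$ it is concave and nonnegative. It vanishes at the endpoints and equals $A_I/2$ at the midpoint. By concavity, its values at two points symmetric about the midpoint sum to at most $A_I$. Hence $0\leq E_I\leq A_I$. Since $E_I'=N-\avg_IN$ almost everywhere, integration by parts gives
\begin{equation}\label{eq-parts}
G_I=\int_I(N-\avg_IN)\psi'=-\int_IE_I\psi''.
\end{equation}
Thus $|G_I|\leq M|I|A_I$. If $A_I=0$, we output $\hat G_I=0$. Assume from now on that $A_I>0$.

\emph{Step 3: subdivision.} Put $\tau=|I|A_I/r^3$. Call a dyadic interval $J\subseteq I$ \emph{heavy} if $|J|A_J>\tau$. Suppose that $K_l$ heavy intervals have length $2^{-l}|I|$. Each has $A_J>2^lA_I/r^3$. Each position occurs at most twice, so their positions sum to at least $K_l^2/4$. By \eqref{eq-pack},
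\[K_l\leq\min\{2^l,\ 2r^{3/2}2^{-l/2}\}.\]
Use the first bound when $2^l\leq r$ and the second otherwise. The two geometric sums give $\sum_lK_l\leq2r+7r=9r$.

Starting from $I$, split intervals as long as they are heavy. This splits a set $\mathcal H$ of at most $9r$ intervals and ends with a partition $\mathcal J$ of $I$ into at most $10r$ non-heavy intervals. Each test needs three values of $\Phi$.

\emph{Step 4: sampling.} For $J\in\mathcal J$, one more call gives $Z_J=-|J|E_J(t_J)\psi''(t_J)$. By Step 2, $\E Z_J=G_J$ and $|Z_J|,|G_J|\leq M\tau$. Output
\[\hat G_I=\sum_{J\in\mathcal H}\beta_JA_J+\sum_{J\in\mathcal J}Z_J.\]
Iterating \eqref{eq-rec} gives $\hat G_I-G_I=\sum_{J\in\mathcal J}(Z_J-G_J)$. The partition does not depend on the coins, so these terms are independent and centered. Their sum has absolute value at most $20rM\tau$ and root mean square at most $\sqrt{10r}\,M\tau$. These imply the stated bounds.
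\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-cal}}]
For $I$ of depth $l\leq D$, we have
\begin{equation}\label{eq-err}
|\hat G_I-G_I|\leq20M2^{-l/2}m^{-2}A_I,\qquad\|\hat G_I-G_I\|_2\leq4M2^{-l/2}m^{-5/2}A_I.
\end{equation}
For $l<D$, this follows by substituting $r_l$ in Lemma~\ref{lm-est}. For $l=D$, it follows from $|G_I|\leq M2^{-D}A_I$ and $2^{-D/2}\leq m^{-5/2}$.

1) The functions $h_I$ are orthogonal and have mean zero, so $\beta_I(\Psi)=\hat\beta_I$ at depths below $D$. At depth $D$, $\Psi'$ is constant on $I$, and $G_I(\Psi)=0=\hat G_I$. We proceed towards the root using \eqref{eq-rec}. If $A_I>0$, the induction step is \eqref{eq-cal}. If $A_I=0$, then $A_{I_0}=A_{I_1}=0$ and all three estimates vanish, so the step holds again.

2) Suppose that $A_I>0$. By \eqref{eq-rec} and \eqref{eq-cal},
\[A_I(\hat\beta_I-\beta_I)=(\hat G_I-G_I)-(\hat G_{I_0}-G_{I_0})-(\hat G_{I_1}-G_{I_1}).\]
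Using \eqref{eq-err} and $A_{I_0}+A_{I_1}\leq A_I$, we obtain at depth $l<D$
\[|\hat\beta_I-\beta_I|\leq40M2^{-l/2}m^{-2},\qquad\|\hat\beta_I-\beta_I\|_2\leq8M2^{-l/2}m^{-5/2}.\]
These bounds are trivial when $A_I=0$.

The function $\omega+\sum_{\mathrm{depth}(I)<D}\beta_Ih_I$ equals the mean of $\psi'$ on each interval of depth $D$. It thus differs from $\psi'$ by at most $M2^{-D}\leq Mm^{-5}$. Almost every $y$ lies in exactly one interval of each depth, and $\sum_l2^{-l/2}<3.5$. For such $y$, the triangle inequality gives
\[|\Psi'(y)-\psi'(y)|\leq141Mm^{-2},\qquad\|\Psi'(y)-\psi'(y)\|_2\leq29Mm^{-5/2}.\]
No independence between different estimates is used here. The first bound shows that $\Psi'>0$ on every piece. Also $\Psi(1)=\omega$, since each $h_I$ has mean zero.

3) Integrate the second bound over $[0,d]$ and use Minkowski's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-rand}}]
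Fix the coins. They determine, together with $v$, a function $\Psi$ that does not depend on the bid. The algorithm maintains three invariants: it knows $\Psi$ at the endpoints of $I=[s,t]$, we have $\Psi^{-1}(x)\in I$, and $W=\int_t^1N\Psi'$. The first is preserved because $\avg_{I_0}\Psi'=\avg_I\Psi'+\hat\beta_I$. The other two are preserved by parts 2) and 1) of Lemma~\ref{lm-cal}. On the final interval $\Psi$ is affine. Hence the output is exactly \eqref{eq-psi}, and the mechanism is universally truthful with $U(\omega)=0$.

Iteration $l$ makes $O(r_l)$ calls, and the last step makes $O(1)$. The total is $O(\sum_lm2^{-l/5})=O(m)$.

For almost every $x$, with $y=\Psi^{-1}(x)$, Lemma~\ref{lm-hinge} gives
\[v(\eta_y)-\lambda(x)N(y)=\Phi(y)+(y-\lambda(x))N(y)=v_0+\sum_{j:\,d_j>y}(d_j-\lambda(x)).\]
The same formula with $y=\lambda(x)$ gives $\Phi(\lambda(x))$. Terms with $d_j\geq1$ occur in both sums. By \eqref{eq-loss}, the loss for fixed coins is therefore
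\[\sum_{j:\,d_j<1}\int_{\psi(d_j)}^{\Psi(d_j)}(\lambda(x)-d_j)f(x)\,dx\leq\tfrac12\max\lambda'\,\max f\sum_{j:\,d_j<1}\big(\Psi(d_j)-\psi(d_j)\big)^2.\]
By part 3) of Lemma~\ref{lm-cal}, the last sum has expectation at most $(29M)^2m^{-5}\sum_{d_j<1}d_j^2$. Finally,
\[\OPT\geq\sum_{j:\,d_j<1}\E(d_j-\lambda(x))_+\geq\tfrac12\min g\sum_{j:\,d_j<1}d_j^2.\]
So we may take $C=(29M)^2\max\lambda'\,\max f/\min g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-lowering}}]
The returned law keeps its objective value, and no other objective value increases. So it remains the first maximizer. The claim about runs follows by induction on the calls.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm-payment}}]
Put $\theta_j=\psi(d_j)$ and $t_j=\sup\{t:R(t)\geq j\}$, with $\sup\emptyset=0$. By monotonicity, $R(t)\geq j$ for $t<t_j$ and $R(t)<j$ for $t>t_j$. Every law satisfies $v(\eta)\leq\sum_{j\leq R(\eta)}d_j$. By Theorem~\ref{thm-mye}, the expected profit is at most
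\[\sum_j\int_0^{t_j}(d_j-\lambda)f-U(\omega).\]
On this instance $\Phi(y)=\sum_j(d_j-y)_+$ for $y\geq0$, so $\OPT=\sum_j\int_0^{\theta_j}(d_j-\lambda)f$. With $a=\frac12\min\lambda'\min f$, it follows that
\begin{equation}\label{eq-strong}
\loss\geq U(\omega)+\sum_j\int_{\theta_j}^{t_j}\big(\lambda-\lambda(\theta_j)\big)f\geq U(\omega)+a\sum_j(t_j-\theta_j)^2.
\end{equation}
Theorem~\ref{thm-mye} also gives $U(x)+nx=U(\omega)+\sum_j\max\{t_j,x\}$. The last sum is at most $n\omega$, and $U(\omega)\geq0$ by IR. Since $x\leq\theta_j$ for all $j$,
\[|\hat\Theta-\Theta|\leq\min\{U(\omega),n\omega\}+\sum_j|t_j-\theta_j|.\]
By Cauchy--Schwarz,
\[(\hat\Theta-\Theta)^2\leq2n\omega\,U(\omega)+2n\sum_j(t_j-\theta_j)^2.\]
Comparing with \eqref{eq-strong} proves the lemma with $c_0=\frac12\min\{1/\omega,a\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-lower}}]
Drop the index of agent $1$. As its prior is not uniform, there are $\gamma>0$ and $0<y_-<y_+<Y$ such that $\psi''$ has constant sign and $|\psi''|\geq\gamma$ on $[y_-,y_+]$. Call a bid \emph{low} if it is at most $\psi(y_-)$. Low bids have probability $\pi=F(\psi(y_-))>0$. Put
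\[T'=\lceil T/\pi\rceil,\qquad B=4T',\qquad n=2B,\qquad h=(y_+-y_-)/n.\]
Use the structure $S(n,0,\dots,0)$ and the formulas $\varphi_{1,1},\dots,\varphi_{1,n}$. For $\xi\in\{0,1\}^B$ and $1\leq b\leq B$, define weights
\[d_{2b-1}=z_b+\xi_bh,\qquad d_{2b}=z_b-\xi_bh,\qquad\text{where }z_b=y_+-(2b-1)h.\]
They are nonincreasing and lie in $[y_-,y_+]$, so $0<\OPT\leq nY$. Changing $\xi_b$ from $1$ to $0$ lowers the value of the laws of level $2b-1$ and changes no other value. Moreover,
\begin{equation}\label{eq-bumps}
\Theta(\xi)=\Theta(\mathbf 0)+\sum_b\xi_b\Delta_b,\qquad\Delta_b=\psi(z_b+h)+\psi(z_b-h)-2\psi(z_b).
\end{equation}
All $\Delta_b$ have the same sign, and $|\Delta_b|\geq\gamma h^2$.

1) Under the all-ones vector $\mathbf1$, some low bid $x$ causes at most $T'$ calls. Otherwise the expected number of calls would exceed $\pi T'\geq T$. Set $\xi_b=1$ if a call of this run returns a law of level $2b-1$, and $\xi_b=0$ otherwise. By Lemma~\ref{lm-lowering}, the runs at $x$ under $\mathbf1$ and $\xi$ coincide, so they give the same $\hat\Theta$.

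By \eqref{eq-bumps}, $|\Theta(\mathbf1)-\Theta(\xi)|\geq3T'\gamma h^2$. For one of the two weight vectors, therefore, $|\hat\Theta-\Theta|\geq T'\gamma h^2$. Lemma~\ref{lm-payment} yields
\[\frac{\loss}{\OPT}\geq\frac{c_0(T')^2\gamma^2h^4}{n^2Y}=\Omega(T^{-4}).\]

2) The other agents have no action that can be restricted, and their payments are nonnegative by IR. Discard these payments and treat their bids as further coins. This gives a universally truthful one-agent mechanism with no larger loss.

Draw $\xi$ uniformly. As in 1), there is a low bid $x$ at which the number of calls, averaged over $\xi$ and the coins, is at most $T'$. We simulate the run at $x$ while revealing bits of $\xi$. To answer a call, set all unrevealed bits to $1$ and find the first maximizer $\eta$. If $\eta$ has level $2b-1$ with $\xi_b$ unrevealed, reveal $\xi_b$, and start again if it is $0$. In all other cases return $\eta$ and its value.

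When $\eta$ is returned, the assumed valuation dominates the true one and agrees with it on $\eta$. So the answer is correct by Lemma~\ref{lm-lowering}. Each call reveals at most one bit equal to $1$, and each newly revealed bit is a fair coin given the past. Hence the number $Z$ of revealed bits satisfies
\[\E Z=2\,\E[\text{number of revealed ones}]\leq2T'.\]

Condition on the coins and on the revealed bits. This fixes $\hat\Theta$, while the other $B-Z$ bits remain independent and uniform. By \eqref{eq-bumps}, the conditional variance of $\Theta$ is at least $(B-Z)\gamma^2h^4/4$. Thus
\[\E(\hat\Theta-\Theta)^2\geq(B-\E Z)\gamma^2h^4/4\geq T'\gamma^2h^4/2.\]
Apply Lemma~\ref{lm-payment} for each $\xi$ and each outcome of the coins, and average. Some $\xi$ satisfies
\[\frac{\loss}{\OPT}\geq\frac{c_0T'\gamma^2h^4}{2n^2Y}=\Omega(T^{-5}).\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm-exact}}]
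1) One call at $y=\lambda(x)$ finds the selected law. For each $i$ and $0\leq j<n_i$, one call to Allocation-Fix finds the best law with $R_i=j$. The selected law is the best one with $R_i=n_i$. Each of these laws remains best in its class when $y_i$ changes. By monotonicity, for $t\geq y_i$ the function $\Phi(t,y_{-i})$ is the upper envelope of the corresponding $n_i+1$ lines. By Lemma~\ref{lm-hinge}, this determines the payment integral.

2) For each $i$, choose $Y_i>d_{i,1}>\dots>d_{i,n_i}>0$ in an interval on which $\psi_i''$ does not vanish. Let $\mathcal C$ be the set of level vectors that differ from $n=(n_1,\dots,n_k)$ in at most one coordinate. Then $|\mathcal C|=1+\sum_in_i$. For each $\ell\in\mathcal C$, take the feature
\[\bigwedge_i(\varphi_{i,\ell_i}\wedge\neg\varphi_{i,\ell_i+1})\quad\text{with weight}\quad w_\ell=1+\sum_in_iY_i+\sum_i\sum_{j\leq\ell_i}d_{i,j},\]
where $\varphi_{i,0}=\top$ and $\varphi_{i,n_i+1}=\bot$. It holds exactly for the laws with level vector $\ell$. Let $\mathcal B$ be the box of bids with $0<\lambda_i(x_i)<d_{i,n_i}/2$ for all $i$.

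For weights $w'$ sufficiently close to $w$, the differences
\[d'_{i,j}=w'_{(j,n_{-i})}-w'_{(j-1,n_{-i})}\]
are strictly decreasing in $j$ and lie in $(d_{i,n_i}/2,Y_i)$. Take $x\in\mathcal B$ and let agent $i$ raise its bid to any $t\leq\omega_i$. A law with level vector outside $\mathcal C$ has value $0$ and is beaten by level $n$. A level vector in $\mathcal C$ that lowers another agent's coordinate is also beaten by $n$. So, apart from ties, \POASL\ restricts $|\{j:d'_{i,j}>\lambda_i(t)\}|$ actions of agent $i$. On $\mathcal B$ it therefore restricts $n_i$ actions and pays
\[P_i^*=\sum_j\psi_i(d'_{i,j}).\]
At $w$, the derivative of this payment with respect to the weight of $(j,n_{-i})$ is
\[\psi_i'(d_{i,j})-\psi_i'(d_{i,j+1}),\]
where the first term is omitted for $j=0$ and the second for $j=n_i$. It is nonzero in every case. Hence, for every $\ell\in\mathcal C$, slightly lowering $w_\ell$ alone gives weights $w^\ell$ for which the payment vector of \POASL\ differs from that for $w$ throughout $\mathcal B$.

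Consider a mechanism with zero loss, and fix any weights. By \eqref{eq-loss}, for almost all coins it selects a maximizer at almost all bids and has $U_i(\omega_i,x_{-i})=0$ for almost all $x_{-i}$. By Lemma~\ref{lm-hinge}, Fubini's theorem and Theorem~\ref{thm-mye}, its payments then equal those of \POASL\ almost everywhere. Outside a null set of bids and coins, this holds simultaneously for $w$ and the finitely many $w^\ell$.

Fix a bid in $\mathcal B$ and coins outside this null set. If the run under $w$ makes fewer than $|\mathcal C|$ calls, then some $\ell\in\mathcal C$ is not the level vector of any returned law. By Lemma~\ref{lm-lowering}, the run under $w^\ell$ makes the same payments. This is a contradiction.
\end{proof}

\end{document}
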